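\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Smallest Triangulations of the Assignment Polytope and the Size of Simplicial Certificates for Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simplicial algorithm such as Tuy's method certifies a bound on the maximum of a convex function over a polytope by covering the polytope with simplices. We ask how many simplices this takes for the $n\times n$ assignment polytope. We prove that its smallest triangulation has $n^{(1/2+o(1))n^2}$ simplices, about the square root of the number in its standard triangulations. The same holds for the non-degenerate perturbation used by Byrnes, when the perturbation parameter lies between $n^{-O(1)}$ and $1/(2n)$. The upper bound comes from an exact formula for a random regular triangulation of an arbitrary polytope, which also yields a triangulation of the $d$-cube with at most $\pi^d\sqrt{d!}$ simplices. We then consider Graph Matching on these polytopes, made convex by adding $\mu I$ to its quadratic form, where $\mu$ exceeds the spectral radius of the form by at least one. For \emph{every} pair of graphs, the smallest simplicial certificate of the optimal value has $n^{(1/2+o(1))n^2}$ simplices, although there are only $n!$ matchings. Moreover, with $d=(n-1)^2$ and $C$ an absolute constant, the best bound that $K$ simplices can certify is $\Theta(\mu n^2K^{-2/d})$ for $C^d\le K\le n^{d/2}$.
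\end{abstract}

\section{Introduction}
This note is about the cost of maximizing a convex function over the assignment polytope. Graph Matching (GM), the optimization version of Graph Isomorphism, can be put in this form \cite{Maciel}. Byrnes \cite{Byrnes} showed how to replace such a problem by an equivalent non-degenerate surrogate, using a perturbation of Liu \cite{Liu}. He proposed to solve the surrogate by Tuy's method \cite{Tuy} or the Falk--Hoffman method \cite{FalkHoffman}, or to stop these methods early and use the upper bound found so far. This leaves open how much work is needed, and how good an early bound can be.

For Tuy's method and its relatives these are geometric questions, since the methods cover the polytope with simplices. A triangulation is a cover that works for all convex objectives at once. The standard triangulations of the assignment polytope, obtained by pulling vertices, are unimodular \cite{Stanley}. By the volume estimate of Canfield and McKay \cite{CM} they have $n^{(1+o(1))n^2}$ simplices. It has been difficult to improve substantially on unimodular triangulations even for the $d$-cube. There the best upper bound that we know of is $O(0.816^d\,d!)$ \cite{OS}, while the lower bounds have the form $2^{\Theta(d)}\sqrt{d!}$ \cite{Smith,Glazyrin}.

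Here we show that the smallest triangulation of the assignment polytope has $n^{(1/2+o(1))n^2}$ simplices. We lift the vertices to random heights, chosen so that the probability of each simplex can be computed exactly, and we estimate the resulting integral one feasible basis at a time. The argument applies to any polytope in standard form. It gives the correct exponent for the cube, and for transportation polytopes with polynomially bounded integer margins in which the row sums, and likewise the column sums, are within a constant factor of each other.

Finally, we turn to the formulation of GM in \cite{Byrnes}. Under a mild condition on its convexifying parameter, we show that $n^{(1/2-o(1))n^2}$ simplices are needed for every pair of graphs, even if the simplices may leave the polytope. We also determine, up to a constant factor, the best bound available from $K$ simplices over a wide range of $K$. For comparison, enumeration takes $n!$ steps, and the Exponential Time Hypothesis is known to exclude time $n^{o(n)}$ in the worst case \cite{Cygan}. Our bound concerns one class of algorithms, but it is unconditional and holds on each instance. The Falk--Hoffman method needs a separate argument, which we give at the end.

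\section{Random Triangulations and the Square Root Theorem}
\subsection{The Birkhoff Polytope and Simplicial Certificates}
For $0\le t\le \frac1{2n}$ and a convex function $f$, consider the problem
\begin{equation*}
\begin{array}{llll}
& \text{maximize} & f(x) &\\[2pt]
\text{(I)} &\text{subject to} &\sum_{j=1}^{n} x_{ij} = 1-t, &i=1,\ldots,n\\[2pt]
& &\sum_{i=1}^{n} x_{ij} = 1,&j=1,\ldots,n-1\\[2pt]
& & x_{ij}\ge 0, & i,j=1,\ldots,n.
\end{array}
\end{equation*}
Its feasible region $P_t$ has dimension $(n-1)^2$, and its last column sum is $1-nt$. Thus $P_0$ is the assignment (or Birkhoff) polytope, and for $t>0$ problem (I) is the surrogate problem of \cite{Byrnes}. Throughout, logarithms are natural, $\norm{\cdot}$ is the Euclidean (Frobenius) norm, and $c,C$ denote positive absolute constants that may differ between statements.

Let $P$ be a polytope of dimension $d$. For a $d$-simplex $S$ in the affine hull of $P$, let $\ell_S$ be the affine function that agrees with $f$ at the vertices of $S$. By convexity, $f\le \ell_S$ on $S$. A \emph{simplicial certificate} for the bound $\gamma$ is a finite family of such simplices in which every $x\in P$ lies in some member $S$ with $\ell_S(x)\le\gamma$. It proves that $\max_P f\le\gamma$. The simplices may overlap and need not lie in $P$.

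\begin{example}
\label{exAlgorithms}
Suppose that $f$ has bounded level sets. The following methods, described in \cite{HorstTuy}, produce simplicial certificates.
\begin{enumerate}[(i)]
\item Tuy's cut extends the $d$ rays of a basis cone until $f$ reaches a level at most $\gamma$. The region discarded lies in the simplex spanned by the apex and the $d$ end points. A run that discards all of $P$ gives a certificate with one simplex per cut.
\item Cone splitting covers $P$ by simplicial cones. It disposes of a cone when the part of $P$ in that cone lies in a simplex whose vertices satisfy $f\le\gamma$. This gives one simplex per cone.
\item Simplicial branch and bound, with the bound $\max_{S\cap P}\ell_S$ at the node $S$, gives one simplex per leaf. It does so whenever it is stopped, with $\gamma$ the current upper bound.
\end{enumerate}
\end{example}

A lower bound on the size of certificates therefore holds for all rules for choosing vertices and subdivisions in these methods. It does not cover cuts that are deepened by solving auxiliary programs, such as those of \cite{Konno,QZL}.

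Let $\tau(P)$ be the least number of $d$-simplices in a triangulation of $P$ that uses only vertices of $P$. Such a triangulation is a certificate for the exact value $\max_Pf$, for every convex $f$.

Our lower bounds compare volumes, as is customary for the cube (see \cite{Smith}). A $p\times q$ \emph{transportation polytope} is the set of nonnegative $p\times q$ matrices with given positive row and column sums. It is parallel to the space $W$ of matrices whose row and column sums vanish.

\begin{prop}
\label{projVol}
Suppose that a transportation polytope $P$ contains a point $x^0$ whose entries are all at least $s>0$. Then the orthogonal projection of $P$ onto any $k$-dimensional subspace $U\subseteq W$ has volume at least $(s/2)^k$.
\end{prop}
\begin{proof}
The orthogonal projection $\Pi$ onto $W$ subtracts the row and column means from each entry and adds the overall mean. It increases the largest absolute entry by a factor of at most $4$, so $x^0+\Pi([-s/4,s/4]^{p\times q})\subseteq P$. Hence the projection of $P$ onto $U$ contains a translate of the projection of a cube of side $s/2$. Let the rows of $G$ be an orthonormal basis of $U$. The projected cube is a zonotope of volume $(s/2)^k\sum_I|\det G_I|$, where $G_I$ ranges over the $k\times k$ submatrices of $G$. By the Cauchy--Binet formula $\sum_I(\det G_I)^2=1$, and so $\sum_I|\det G_I|\ge1$.
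\end{proof}

\subsection{A Random Triangulation}
Let $V\subset\RR^d$ be finite and affinely spanning. For $\theta\in\RR^d$ put
\[
Z(\theta)=\sum_{v\in V}e^{\theta\cdot v},\qquad w_\theta(v)=\frac{e^{\theta\cdot v}}{Z(\theta)},
\]
and let $\Sigma(\theta)$ be the covariance matrix of the probability distribution $w_\theta$. This matrix is positive definite and is the Hessian of $\log Z$. Define
\[
J(V)=\int_{\RR^d}\sqrt{\det\Sigma(\theta)}\,d\theta .
\]
An affine change of coordinates with linear part $T$ multiplies $\sqrt{\det\Sigma}$ by $|\det T|$ and divides $d\theta$ by $|\det T|$. So the measure $\sqrt{\det\Sigma}\,d\theta$ on linear functions does not depend on the coordinates.

Give the points $v\in V$ independent random heights $h_v$ with
\[
\Pr[h_v>u]=\exp(-e^u)\qquad(u\in\RR).
\]
Almost surely no $d+2$ of the points $(v,h_v)$ lie on the graph of an affine function. The lower faces of their convex hull then project to a triangulation $\mathcal T$ of the convex hull of $V$, called a regular triangulation \cite{DRS}. For a list $S$ of $d+1$ points, let $\Delta(S)$ be the absolute determinant of the matrix with columns $(1,v)$, $v\in S$.

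\begin{prop}
\label{exactProb}
A set $S$ of $d+1$ points of $V$ spans a $d$-simplex of $\mathcal T$ with probability
\[
d!\,\Delta(S)\int_{\RR^d}\prod_{v\in S}w_\theta(v)\,d\theta
\]
if it is affinely independent, and with probability zero otherwise.
\end{prop}
\begin{proof}
Let $S$ be affinely independent, and let $\ell(x)=a+\theta\cdot x$ interpolate the heights on $S$. Then $S$ spans a simplex of $\mathcal T$ exactly when $h_v>\ell(v)$ for all $v\notin S$. Each height has density $e^u\exp(-e^u)$, and the linear map $(a,\theta)\mapsto(\ell(v))_{v\in S}$ has absolute determinant $\Delta(S)$. The probability is therefore
\[
\Delta(S)\iint \prod_{v\in S}e^{\ell(v)}\,\exp\Big(-\sum_{v\in V}e^{\ell(v)}\Big)\,da\,d\theta .
\]
For fixed $\theta$ substitute $z=e^aZ(\theta)$, so that $e^{\ell(v)}=z\,w_\theta(v)$ and $da=dz/z$. The inner integral becomes $\prod_{v\in S}w_\theta(v)\int_0^\infty z^de^{-z}\,dz=d!\prod_{v\in S}w_\theta(v)$.
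\end{proof}

\begin{cor}
\label{fisher}
The expected number of $d$-simplices in $\mathcal T$ is at most $\sqrt{d!/(d+1)}\;J(V)$.
\end{cor}
\begin{proof}
Let $v_0,\ldots,v_d$ be independent samples from $w_\theta$. Summing Prop.~\ref{exactProb} over $S$, the expected number equals
\[
\frac{d!}{(d+1)!}\int_{\RR^d}\EE\,\Delta(v_0,\ldots,v_d)\,d\theta .
\]
By the Cauchy--Binet formula,
\[
\EE\,\Delta(v_0,\ldots,v_d)^2=(d+1)!\,\det\Big(\sum_{v\in V}w_\theta(v)\binom1v\binom1v^{T}\Big)=(d+1)!\,\det\Sigma(\theta).
\]
Now use $\EE\,\Delta\le(\EE\,\Delta^2)^{1/2}$.
\end{proof}

Counting faces by integrating over their supporting hyperplanes is a standard device in stochastic geometry. Heights with an exponential intensity occur, for a Poisson process in space, in the Gaussian--Delaunay tessellation \cite{GKT}. The integral $J(V)$ is the Fisher information volume of the family $w_\theta$. Up to normalization it also counts the expected real zeros of random equations \cite{EK}, where square root laws are known \cite{SS,MR}. The Cauchy--Schwarz step in Prop.~\ref{orthant} below is in the spirit of \cite{MR}.

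\begin{example}
\label{exCube}
For $V=\{0,1\}^d$ the coordinates are independent under $w_\theta$, so
\[
J(V)=\Big(\int_{-\infty}^\infty\frac{e^{u/2}}{1+e^u}\,du\Big)^d=\pi^d
\qquad\text{and}\qquad
\tau([0,1]^d)\le\pi^d\sqrt{\frac{d!}{d+1}} .
\]
This is within a factor $O(2^d)$ of Glazyrin's lower bound $(d+1)^{(d-1)/2}$ \cite{Glazyrin}.
\end{example}

\subsection{The Square Root Theorem}
For the Birkhoff polytope $Z(\theta)$ is a permanent, and we do not attempt to evaluate $J(V)$. Instead we split the integral according to which basis is optimal for $\theta$. In the nonbasic coordinates each part is an integral over an orthant, which an entropy bound controls.

\begin{prop}
\label{orthant}
Let $0<\varepsilon\le1$, and let $V\subset(\{0\}\cup[\varepsilon,1])^d$ be a finite, affinely spanning set that contains the origin. Suppose that every point of $V$ has at most $m$ nonzero coordinates. Let $N\ge\max(d,\log|V|)$, and put $L=m+\log|V|$ and $\Lambda=2+\log(N/\varepsilon)$. Then
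\[
\int_{r\ge0}\sqrt{\det\Sigma(-r)}\,dr\le\Big(\frac{e^4\Lambda^2L}{d}\Big)^{d/2}.
\]
\end{prop}
\begin{proof}
Write $H=\log|V|$, and let $y=y(r)\in(0,1)^d$ be the mean of $w_{-r}$. Since $\log Z$ is strictly convex, the map $r\mapsto y$ is injective. Its Jacobian matrix is $-\Sigma(-r)$.

We need two inequalities for $r\ge0$. Both use that $Z(-r)\ge1$, which holds because $0\in V$. First, the entropy of $w_{-r}$ equals $r\cdot y+\log Z(-r)$ and is at most $H$, so $r\cdot y\le H$. Also $\sum_iy_i\le m$. The inequality of arithmetic and geometric means gives
\begin{equation}
\label{amgm}
\prod_{i=1}^d(1+r_i)\,y_i\le(L/d)^d .
\end{equation}
Second, a point with $v_i>0$ has weight at most $e^{-\varepsilon r_i}$, so $y_i\le|V|e^{-\varepsilon r_i}$. That is,
\begin{equation}
\label{tail}
1+r_i\le\rho(y_i),\qquad\text{where }\rho(u)=1+\frac{H+\log(1/u)}{\varepsilon}.
\end{equation}

Let $a=1/\Lambda\le\frac12$, and let $I$ be the integral to be bounded. By the Cauchy--Schwarz inequality,
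\begin{equation}
\label{cs}
I^2\le\int_{r\ge0}\prod_i(1+r_i)^{-1-a}\,dr\;\cdot\int_{r\ge0}\prod_i(1+r_i)^{1+a}\,\det\Sigma(-r)\,dr .
\end{equation}
The first factor is $\Lambda^d$. In the second, write $1+a=(1-a)+2a$ and apply \eqref{amgm} and \eqref{tail} to the two parts:
\[
\prod_i(1+r_i)^{1+a}\le(L/d)^{(1-a)d}\prod_iy_i^{a-1}\rho(y_i)^{2a}.
\]
Changing variables from $r$ to $y$, the second factor of \eqref{cs} is at most
\[
(L/d)^{(1-a)d}\Big(\int_0^1u^{a-1}\rho(u)^{2a}\,du\Big)^d .
\]
Under the probability density $au^{a-1}$ on $(0,1)$, the mean of $\log(1/u)$ is $\Lambda$. As $2a\le1$, Jensen's inequality gives
\[
\int_0^1u^{a-1}\rho(u)^{2a}\,du\le\Lambda\Big(1+\frac{H+\Lambda}{\varepsilon}\Big)^{2a}\le e^3\Lambda .
\]
The last step uses $1+(H+\Lambda)/\varepsilon\le(N/\varepsilon)(2+\Lambda)=e^{\Lambda-2}(2+\Lambda)\le e^{3\Lambda/2}$. Finally $(d/L)^a\le N^a\le e$. Altogether $I^2\le(e^4\Lambda^2L/d)^d$.
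\end{proof}

\begin{thm}
\label{standardForm}
Let $P=\{x\in\RR^N\mid Ax=b,\ x\ge0\}$ be a polytope of dimension $d=N-m\ge1$, where $A$ has $m$ linearly independent rows. Suppose that $P$ has $\nu$ vertices and $\beta$ feasible bases, and that all nonzero coordinates of its vertices lie in $[\varepsilon,1]$, where $\varepsilon>0$. Then $P$ has a regular triangulation, using only its vertices, with at most
\[
\beta\,\Big(e^4\,(m+\log\nu)\,\big(2+\log(N/\varepsilon)\big)^2\Big)^{d/2}
\]
simplices.
\end{thm}
\begin{proof}
Let $V$ be the vertex set, so that $\log|V|\le N$. Every linear objective on $P$ has an optimal basis, meaning a feasible basis with nonpositive reduced costs. This is true whether or not $P$ is degenerate. For a feasible basis, the nonbasic variables are coordinates on the affine hull of $P$, and in these coordinates $V$ satisfies the hypotheses of Prop.~\ref{orthant}. The objectives for which this basis is optimal are $\theta=-r$ with $r\ge0$. As the measure $\sqrt{\det\Sigma}\,d\theta$ does not depend on the coordinates, $J(V)\le\beta\,(e^4\Lambda^2L/d)^{d/2}$. Apply Cor.~\ref{fisher} and $d!\le d^d$.
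\end{proof}

For comparison, a vertex of $P$ misses at most $m$ facets, so pulling vertices gives the bound $m^d$. When $d\ge m$, Thm.~\ref{standardForm} gives $(Cm\log N\,\log^2(N/\varepsilon))^{d/2}$, because $\beta\le2^N\le4^d$ and $\nu\le N^m$. We now show that the exponent $d/2$ is correct for a large class of transportation polytopes.

\begin{thm}[Square Root Theorem]
\label{sqrtThm}
Let $P$ be a $p\times q$ transportation polytope with $2\le p\le q$, scaled so that its largest column sum is $1$, and let $d=(p-1)(q-1)$. Suppose that any two row sums, and any two column sums, have ratio at most $\kappa$. Let $\varepsilon$ be the smallest positive entry of any vertex. Then
\[
\Big(\frac{cq}{\kappa^4}\Big)^{d/2}\le\tau(P)\le\big(Cq\log q\,\log^2(q/\varepsilon)\big)^{d/2}.
\]
The lower bound holds for every cover of $P$ by simplices contained in $P$. The upper bound does not depend on $\kappa$.
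\end{thm}
\begin{proof}
Note that $pq\le4d$. For the upper bound apply Thm.~\ref{standardForm} with $N=pq$, $m=p+q-1\le2q$, $\beta\le2^N\le16^d$ and $\log\nu\le m\log N\le4q\log q$.

For the lower bound let $a_i$ be the row sums and $b_j$ the column sums. The point $x^0_{ij}=a_ib_j/\sum_la_l$ lies in $P$ and has entries at least $1/(\kappa^2p)$. By Prop.~\ref{projVol}, $\vol(P)\ge(2\kappa^2p)^{-d}$. Every $x\in P$ has $\norm x^2\le\sum_{i,j}x_{ij}\le q$. By Hadamard's inequality a simplex in $P$ has volume at most $(2\sqrt q)^d/d!\le(2e\sqrt q/d)^d$. So the number of simplices in a cover is at least
\[
\Big(\frac{d}{4e\kappa^2p\sqrt q}\Big)^d\ge\Big(\frac{\sqrt q}{16e\kappa^2}\Big)^d.\qedhere
\]
\end{proof}

If the margins before scaling are integers of size $q^{O(1)}$, then the vertices are integral, so $\varepsilon\ge q^{-O(1)}$. For bounded $\kappa$ we obtain $\tau(P)=q^{(1/2+o(1))d}$ as $q\to\infty$.

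\begin{cor}
\label{birkhoffCor}
Let $d=(n-1)^2$ with $n\ge2$. Then
\[
(cn)^{d/2}\le\tau(P_0)\le(Cn\log^3n)^{d/2},
\]
and for $0<t\le\frac1{2n}$,
\[
(cn)^{d/2}\le\tau(P_t)\le\big(Cn\log n\,\log^2(n/t)\big)^{d/2}.
\]
In particular $\tau(P_t)=n^{(1/2+o(1))n^2}$ if $t=0$ or $n^{-O(1)}\le t\le\frac1{2n}$.
\end{cor}
\begin{proof}
We may take $\kappa=2$. The vertices of $P_0$ are permutation matrices, so there $\varepsilon=1$. The support of a vertex of $P_t$ is a forest, so each positive entry is a sum of row sums minus a sum of column sums. It thus has the form $i+jt$ with integers $i,j$ and $|j|\le n$. Since $nt\le\frac12$, a positive number of this form is at least $t$.
\end{proof}

Cone splitting requires all simplices to share a given vertex. We can arrange this by joining that vertex to the induced triangulations of the facets that miss it, which multiplies the count by at most $d+1$.

\section{An Application to Graph Matching}
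Let $E^1$ and $E^2$ be the adjacency matrices of two simple graphs on $n\ge3$ vertices. GM asks for a permutation matrix $x$ that maximizes $E^1x\bullet xE^2=\mathbf x^TQ\mathbf x$. Here $\bullet$ is the trace inner product, $\mathbf x$ is $x$ written as a vector, and $Q=E^2\otimes E^1$. Let $\lambda$ be the spectral radius of $Q$. Following \cite{Byrnes}, we choose $\mu>\lambda$ and consider
\begin{equation*}
\begin{array}{lll}
\text{(II)}& \text{maximize} & f(x)=\mathbf x^T[Q+\mu I]\mathbf x\\[2pt]
&\text{subject to} & x\in P_t,
\end{array}
\end{equation*}
where again $0\le t\le\frac1{2n}$. For $t=0$ this has the same maximizers as GM. In this section $d=(n-1)^2$.

Two bounds are available without any computation. Since $\norm x^2\le n$ on $P_t$, the optimal value of (II) is at most $2\mu n$. Also, the average degree of a graph is at most its spectral radius, and $\lambda$ is the product of the two spectral radii. Hence
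\begin{equation}
\label{frob}
\norm Q=\norm{E^1}\norm{E^2}\le n\sqrt\lambda ,
\end{equation}
and the optimal value of GM is at most $n\sqrt\lambda$. We shall see that it is already expensive to recover these bounds.

Let $M$ be the positive definite operator on $W$ whose quadratic form is the restriction of $f$ to $W$.

\begin{prop}
\label{volumeBd}
Suppose that $k\ge n^2/4$ of the eigenvalues of $M$ have geometric mean $g$. Then a simplicial certificate for the bound $\gamma$ in {\rm(II)} has at least $(cgn^2/\gamma)^{k/2}$ simplices.
\end{prop}
\begin{proof}
Let the certificate have $K$ members. For a member $S$, the set $\{x\in S\mid\ell_S(x)\le\gamma\}$ is empty, a face of $S$, or a $d$-polytope with at most $d+2$ facets. In a $j$-polytope with at most $j+2$ facets, a vertex misses at most two facets, and each facet itself has at most $(j-1)+2$ facets. By induction such a polytope is a union of at most $2^j$ simplices. So $P_t$ is covered by at most $2^dK$ simplices on which $f\le\gamma$.

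Let $x^*$ minimize $f$ on the affine hull of $P_t$. On that hull, $f(x)=f(x^*)+(x-x^*)\bullet M(x-x^*)$, and $f(x^*)\ge0$. Let $U\subseteq W$ be spanned by orthonormal eigenvectors for the $k$ given eigenvalues. The orthogonal projections of our simplices onto $U$ lie in an ellipsoid whose semiaxes have geometric mean $\sqrt{\gamma/g}$.

By Carath\'eodory's theorem each projection is a union of at most $2^{d+1}$ simplices of dimension at most $k$. Mapping the ellipsoid to a ball and using Hadamard's inequality, each of these has $k$-dimensional volume at most $(2\sqrt{\gamma/g})^k/k!$. On the other hand, the point of $P_t$ whose rows are all equal has entries at least $1/(2n)$. So Prop.~\ref{projVol} gives
\[
(4n)^{-k}\le2^{2d+1}K\Big(\frac{2e\sqrt{\gamma/g}}{k}\Big)^k .
\]
Since $2d+1\le8k$ and $k\ge n^2/4$, we get $K\ge\big(2^{-13}e^{-1}n\sqrt{g/\gamma}\big)^k$.
\end{proof}

Individual eigenvalues of $M$ can be much smaller than $\mu$, but only a few of them can be.

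\begin{prop}
\label{eigen}
If $\mu\ge\lambda+1$, then the $d$ eigenvalues of $M$ have geometric mean at least $c\mu$. For any $\mu>\lambda$ and $n\ge24$, at least $n^2/4$ of them are at least $\mu/2$.
\end{prop}
\begin{proof}
Both claims are clear if $\lambda=0$, so let $\lambda>0$. The eigenvalues are $\mu+\omega_i$, where the $\omega_i$ are the eigenvalues of the compression of $Q$ to $W$. We have $|\omega_i|\le\lambda$, and $\sum_i\omega_i^2\le n^2\lambda$ by \eqref{frob}. So at most $4n^2/\lambda$ of the $\omega_i$ are below $-\lambda/2$. If $\mu\ge\lambda+1$, these satisfy $\mu+\omega_i\ge\mu-\lambda\ge\mu/(\lambda+1)$. The others satisfy $\mu+\omega_i\ge\mu/2$. Therefore
\[
\det M\ge(\mu/2)^d(\lambda+1)^{-4n^2/\lambda}\ge(\mu/2)^de^{-4n^2}\ge(e^{-16}\mu/2)^d .
\]
For the second claim, $Q$ has trace zero and its eigenvalues are at most $\lambda$, so at least $n^2/3$ of them are at least $-\lambda/2$. As $W$ has codimension $2n-1$, interlacing shows that at least $n^2/3-2n+1\ge n^2/4$ of the $\omega_i$ are at least $-\lambda/2$.
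\end{proof}

To see that the resulting bound is tight we use the following covering theorem.

\begin{lem}[Rogers and Zong, 1997]
\label{RZ}
Let $P$ and $S$ be convex bodies in $\RR^d$, $d\ge3$. Then $P$ can be covered by at most $(d\log d+d\log\log d+5d)\vol(P-S)/\vol(S)$ translates of $S$, where $P-S=\{x-y\mid x\in P,\ y\in S\}$.
\end{lem}
\begin{proof}
See \cite{RogersZong}.
\end{proof}

\begin{thm}[Certificate Size Theorem]
\label{gmThm}
Consider {\rm(II)} for any two graphs on $n\ge3$ vertices, with $\mu\ge\lambda+1$ and $0\le t\le\frac1{2n}$.
\begin{enumerate}[(a)]
\item If a simplicial certificate for the bound $\gamma$ has $K$ simplices, then $\gamma\ge c\mu n^2K^{-2/d}$.
\item If $C^d\le K\le n^{d/2}$, then the bound $C\mu n^2K^{-2/d}$ has a simplicial certificate with at most $K$ simplices.
\item Suppose that $t=0$ or $t\ge n^{-O(1)}$, and that $\max_{P_t}f\le\gamma\le3\mu n$. Then the smallest simplicial certificate for $\gamma$ has $n^{(1/2+o(1))n^2}$ simplices, uniformly in the graphs, $\mu$ and $\gamma$.
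\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Prop.~\ref{volumeBd} with $k=d$ and Prop.~\ref{eigen}. For $\gamma\le3\mu n$ it gives $K\ge(cn/3)^{d/2}$. Together with the triangulation of Cor.~\ref{birkhoffCor}, this proves (c).

For (b), let $\sqrt n\le R\le n$, and let $S\subset W$ be a regular $d$-simplex of circumradius $R$ centered at the origin. Then
\[
\vol(S)=\frac{R^d}{d!}\,\frac{(d+1)^{(d+1)/2}}{d^{d/2}}\ge(R/d)^d .
\]
We bound $\vol(P_t-S)$ by covering with balls. Rounding the entries of $x\in P_t$ down to multiples of $1/n$ moves $x$ by at most $1$. The rounded entries sum to at most $n$, so there are at most $\binom{2n^2}{n^2}\le4^{n^2}$ possible results.

For $S$ we use Maurey's sampling argument. A point of $S$ is the mean of a random vertex, and the average of $d$ independent copies of this vertex is at expected squared distance at most $R^2/d\le4$ from the point. So every point of $S$ is within distance $2$ of one of the $\binom{2d}{d}\le4^d$ averages of $d$ vertices.

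Thus $P_t-S$ is covered by $4^{n^2+d}$ balls of radius $3$, and its $d$-dimensional volume is at most $4^{n^2+d}(18\pi e/d)^{d/2}$. By Lem.~\ref{RZ}, $P_t$ is covered by at most $(C_1n/R)^d$ translates of $S$, for an absolute constant $C_1\ge1$. On a translate that meets $P_t$ we have $\norm x\le\sqrt n+2R\le3R$, and hence $f\le18\mu R^2$. Take $R=C_1nK^{-1/d}$, which lies in $[\sqrt n,n]$ when $C_1^d\le K\le n^{d/2}$. This proves (b) with $C=18C_1^2$.
\end{proof}

Under the hypotheses of the theorem, then, none of the methods of Ex.~\ref{exAlgorithms} can solve any instance with fewer than $(n!)^{(1/2-o(1))n}$ cuts, cones or leaves. This remains true if the method is given an optimal solution in advance. A certificate with $2^{O(n^2)}$ simplices gives a bound that exceeds the trivial bound $2\mu n$ by a factor $\Omega(n)$. Taking $\mu$ closer to $\lambda$ can affect only the constant in the exponent.

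\begin{cor}
For any two graphs on $n\ge24$ vertices, any $\mu>\lambda$ and any $0\le t\le\frac1{2n}$, a simplicial certificate for a bound $\gamma\le3\mu n$ in {\rm(II)} has at least $(cn)^{n^2/8}$ simplices.
\end{cor}
\begin{proof}
Apply Prop.~\ref{volumeBd} to the eigenvalues in the second claim of Prop.~\ref{eigen}.
\end{proof}

The Falk--Hoffman method \cite{FalkHoffman} does not list simplices. It keeps the vertex set $Y$ of an enclosing polytope, and bounds $f$ by the concave envelope of its values on $Y$. Accordingly, say that a finite set $Y\subset\RR^{n\times n}$ \emph{certifies} $\gamma$ if every point of $P_t$ is a convex combination $\sum_{y\in Y}a_yy$ with $\sum_ya_yf(y)\le\gamma$. On permutation matrices $f$ exceeds the GM objective by $\mu n$, so the trivial bound on GM corresponds to $\gamma=\mu n+n\sqrt\lambda$.

\begin{prop}
\label{outer}
Let $\mu>\max(\lambda,121)$ and $0\le t\le\frac1{\mu n}$. If $Y$ certifies a bound $\gamma\le\mu n+n\sqrt\lambda$ in {\rm(II)}, then $|Y|\ge k!$, where $k=\lceil(1-11/\sqrt\mu)\,n\rceil$.
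\end{prop}
\begin{proof}
Let $\langle\cdot,\cdot\rangle_f$ be the inner product with $\norm z_f^2=f(z)$. Let $x$ be a permutation matrix, so that $\mu n\le f(x)\le2\mu n$, and let $i$ be the row with $x_{in}=1$. As in \cite{Byrnes}, replace row $i$ by $(t,\ldots,t,1-nt)$ and multiply the other rows by $1-t$. This gives $\tilde x\in P_t$ with $\norm{\tilde x-x}^2\le2n^2t^2$, and hence $\norm{\tilde x-x}_f\le2/\sqrt\mu$. Write $\tilde x=\sum_ya_yy$ with $\sum_ya_yf(y)\le\gamma$. Then
\[
\sum_ya_y\norm{y-x}_f^2\le\gamma-f(x)-2\langle\tilde x-x,x\rangle_f\le n\sqrt\lambda+4\sqrt{2n}\le5n\sqrt\mu .
\]
So we can assign to $x$ a point $y\in Y$ with $\norm{y-x}_f^2\le5n\sqrt\mu$.

Suppose that permutation matrices $x$ and $x'$ are assigned the same point, and that they differ in $h$ rows. The entries of $Q$ are nonnegative, and $\mathbf x^TQ\mathbf x'=E^1x\bullet x'E^2\le n\sqrt\lambda$ by \eqref{frob}. Hence
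\[
2\mu h-2n\sqrt\lambda\le\norm{x-x'}_f^2\le20n\sqrt\mu ,
\]
and so $h\le11n/\sqrt\mu$. Thus $x$ and $x'$ agree in at least $k$ rows. At most $\binom nk(n-k)!=n!/k!$ permutations agree with a given one in at least $k$ places, and so $|Y|\ge k!$.
\end{proof}

When $n$ and $\mu$ tend to infinity this lower bound is $(n!)^{1-o(1)}$. The parameter $\mu$ must tend to infinity if both graphs have an edge and the maximum degree of one of them does.

\section{Conclusions}
We have determined the leading term in the logarithm of the size of the smallest triangulation, for the assignment polytope and for its surrogate with a perturbation of inverse polynomial size (Cor.~\ref{birkhoffCor}). The main tool was a random triangulation whose expected size is controlled by a single integral (Cor.~\ref{fisher}), together with an estimate of that integral for polytopes in standard form (Thm.~\ref{standardForm}).

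For the formulation (II) of GM with $\mu\ge\lambda+1$, the same quantity gives the size of the smallest simplicial certificate on every instance (Thm.~\ref{gmThm}). The perturbation of \cite{Byrnes} makes Tuy's method applicable, but no choice of vertices or subdivisions makes the methods of Ex.~\ref{exAlgorithms} competitive with enumeration for large $n$. When $\mu$ is large and $t\le1/(\mu n)$, the Falk--Hoffman method needs nearly as many points as there are permutations, on a logarithmic scale (Prop.~\ref{outer}).

Several questions remain. Our two bounds on $\tau(P_0)$ differ by a factor $(\log n)^{O(n^2)}$, and we do not know whether this can be reduced to $2^{O(n^2)}$. Our upper bounds show that certificates exist, and we do not claim that any of the usual subdivision rules finds them. Finally, we have treated only the convexification by $\mu I$. It would be interesting to know whether some other convex quadratic formulation of GM has much smaller simplicial certificates.

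\end{document}
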